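# Distribution-free cost of exact nearest-neighbour search in KD-trees, with and without a random rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The KD-tree is the usual device for finding nearest neighbours in low dimension, for example when stored evaluations of an expensive likelihood serve as a surrogate in MCMC. Its reputation for logarithmic expected search time, whatever the distribution, rests on a heuristic calculation from 1977. We determine the true cost for the tree that splits at the median of the widest coordinate and prunes with bounding boxes. The dimension $d\ge2$, the number of neighbours and the leaf size are fixed. If the axes are first given one uniformly random rotation, ordinary depth-first search takes $O(\log n)$ expected time whenever the $n$ data points and the query are independent draws from one atomless distribution. The constant does not depend on that distribution. The same tree finds the nearest neighbours of all members of any set of $n$ distinct points in $O(n\log n)$ expected time. Without the rotation, the largest expected cost over distributions with atomless marginals has exact order $(\log n)^d$. No other choice of axis-parallel splits makes it logarithmic: the minimax order over all splitting rules is $(\log n)^d/(\log\log n)^{d-1}$. For best-first search, the logarithmic bound on the number of nodes opened extends to dependent points, such as those stored by adaptive MCMC, under a minorisation condition and a matching upper bound on the law of the query.

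*Keywords:* KD-tree; nearest neighbours; random rotation; minimax lower bound; surrogate; adaptive MCMC.

## 1 Introduction

When a likelihood is expensive, its past evaluations can be recycled into a cheap approximation. Sherlock, Golightly and Henderson (2017), henceforth SGH, average the values at the $k$ nearest stored points and use the result in the delayed-acceptance algorithm of Christen and Fox (2005). The approximation is consulted at almost every iteration, so the method relies on finding neighbours quickly. SGH use a KD-tree (Bentley, 1975) and budget $O(\log n)$ operations for a search among $n$ points. Since the shape of a posterior is unknown in advance, what is needed is a bound that holds whatever the distribution of the points.

Such a bound was put forward by Friedman, Bentley and Finkel (1977); see also Skrodzki (2019). Their calculation treats the cells as cubes and the density as locally constant, and it is heuristic. Rigorous average-case work has mostly assumed uniformity. For uniform data, Chanzy et al. (2001) found polynomial expected search times in trees grown by random insertion, while Devroye et al. (2000) obtained polylogarithmic times by cutting the longest side. Bazzani and Dasgupta (2026) bound the number of cells visited for uniform data and leaves of logarithmic size, and give lower bounds in high dimension. Maneewongvatana and Mount (2001) treat data spread uniformly on a flat, and Arya and Fu (2003) treat uniformly distributed approximate queries.

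Results for general data concern other tasks or other structures. Dickerson et al. (2000) proved that cutting the longest side gives polylogarithmic time for *approximate* queries. Random directions have been used to control the diameters of cells (Vempala, 2012), and to bound the probability that a search without backtracking returns the wrong point (Dasgupta and Sinha, 2013; Ram and Sinha, 2019). Purpose-built algorithms find all nearest neighbours in $O(n\log n)$ time (Clarkson, 1983; Vaidya, 1989). We know of no earlier distribution-free bound for exact search in the ordinary tree, and of no superlogarithmic lower bound in fixed dimension that covers every splitting rule.

This paper supplies both. Throughout, the dimension, the number of neighbours and the leaf size are fixed, and the search prunes with bounding boxes. Take the data and the query to be independent draws from one distribution, which is atomless in the first row below and has atomless marginals in the others. The largest expected cost over such distributions then has the following exact orders.

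| Axes | Splitting rule | Expected cost |
|---|---|---|
| randomly rotated once | median of the widest coordinate | $\log n$ |
| fixed | median of the widest coordinate | $(\log n)^d$ |
| fixed | best possible rule | $(\log n)^d/(\log\log n)^{d-1}$ |

Thus logarithmic expected time, uniformly over distributions, is unattainable by any KD-tree with fixed axes. It holds for the usual tree after a single change of coordinates that does not look at the data.

Section 2 describes the tree and the search. Section 3 states the results and applies them to adaptive MCMC, and Section 4 discusses their limits. All three theorems are proved in the supplementary material that follows the references.

## 2 The KD-tree and its search

Fix integers $d\ge2$, $k\ge1$ and $b\ge1$. Distances are Euclidean. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d$, $k$ and $b$ and may change from line to line.

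### 2.1 Tree structure

A **frame** is a matrix $O\in SO(d)$, and the coordinates of $x$ in that frame are the entries of $O^{\mathsf T}x$. A **random frame** has the uniform (Haar) law and is independent of everything else. The data form a set $P$ of $n$ points. We assume that no two of them agree in any coordinate, which holds almost surely in every setting below.

Each node $v$ holds a set $P_v$ of $m_v$ points, and the root holds $P$. A **leaf** holds at most $b$ points. At a **branch**, a coordinate and an integer $1\le a<m_v$ are chosen. The lower child receives the $a$ points that are smallest in that coordinate, and the upper child receives the rest. A **splitting rule** is any way of making these choices without seeing the query.

Each node stores its **box** $R_v$, the smallest closed frame-aligned box containing $P_v$. The longest side of $R_v$ has length $L_v$. Placing a hyperplane midway between the two children of each branch also defines the **cell** $K_v\supseteq R_v$, which is $\mathbb R^d$ at the root. Note that $P\cap K_v=P_v$, and that the boxes at any one depth are disjoint.

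The **standard rule** splits every node with $m_v>b$ along the longest side of $R_v$, with $a=\lfloor m_v/2\rfloor$. Ties between sides go to the lowest index. This is the rule of Friedman et al. (1977), with spread measured by the range. The tree takes $O(n\log n)$ time to build and $O(n)$ space.

### 2.2 Searching the tree

**Algorithm 1**: *depth-first search for the $k$ nearest neighbours of $q$.*

Keep the $k$ closest points seen so far. The current radius is the distance to the $k$th of them, or $\infty$ if fewer have been seen. Visit the root, where a visit to $v$ proceeds as follows.

1. If $\operatorname{dist}(q,R_v)$ is at least the current radius, do nothing. Otherwise $v$ is **opened**.
2. If an opened node is a leaf, compare its points with those kept.
3. If it is a branch, visit its two children in turn. A child whose box contains $q$ goes first; otherwise the order is arbitrary.

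Step 3 covers both usual conventions: starting on the query's side of the hyperplane, and starting with the nearer box. The running time is of the order of $N(q)$, the number of nodes opened.

Let $\rho(q)$ be the $k$th smallest distance from $q$ to a point of $P$. Every node with $\operatorname{dist}(q,R_v)<\rho(q)$ is opened, whatever the order of the visits. **Best-first search** (e.g. Hjaltason and Samet, 1999) takes nodes in increasing order of distance, and opens only nodes with $\operatorname{dist}(q,R_v)\le\rho(q)$.

The use of boxes in Step 1 matters. The 1977 algorithm used cells instead, and its expected cost can be linear. To see this, take $d=2$ and $t=n^{-4}$, and mix the uniform laws on $[0,1]\times[0,t]$, $[0,t^2]\times[t,2t]$ and $[0,1]\times[2,3]$ with weights $0.4$, $0.5$ and $0.1$. With probability tending to one, the first two cuts are horizontal and isolate about $n/4$ points of the second component, and all cuts among those points are horizontal too. Their cells are infinite strips within distance $2t$ of any query from the first component. Such a query has $\rho(q)>2t$ with probability tending to one, and it then opens all these cells.

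## 3 Theory and guidance

### 3.1 A random frame

**Theorem 1.** *Build the standard tree in a random frame, search it with Algorithm 1, and let $n\ge2$.*

*(a) If the $n$ data points and the query $Q$ are independent draws from an atomless probability measure $\mu$ on $\mathbb R^d$, then $\mathbb E N(Q)\le C\log n$.*

*(b) For every set $P$ of $n$ distinct points, $\mathbb E\sum_{q\in P}N(q)\le Cn\log n$.*

In (b) the only randomness is the frame, and each point counts as its own first neighbour. In (a), $\mu$ need not have a density, moments or any doubling property. The order cannot be improved, since the search always descends to a leaf.

The proof separates the opened nodes into those that are small compared with the search radius and those that are long. A cone argument shows that the small ones number $O(\log n)$ on average. Long nodes multiply only when the query is close to the boundary of a cell. The difficulty is that the same rotation is used at every level, so each cell depends on it in a complicated way.

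We remove this dependence as follows. If much mass lies along a face of a cell, then a thin test box at the query carries much more mass than its slightly rotated copies, all of which lie inside the cell. That event makes no reference to the tree. Invariance of Haar measure shows that it is rare.

### 3.2 A fixed frame

Now fix the frame. For a given splitting rule, let $W_n$ be the supremum of $\mathbb EN(Q)$ over all $\mu$ with atomless marginals, the data and the query being independent draws from $\mu$.

The standard rule turns out to be slightly suboptimal, and the **clipped rule** corrects it. Set $\varepsilon=\min\{1/3,(\log n)^{-1/4}\}$. At a node with $m>b$ points, let $[\alpha,\beta]$ be the longest side of the box and $L'$ the length of the second longest. Let $x_{(1)}<\dots<x_{(m)}$ be the coordinates of the points along the longest side, and put
$$a_-=\#\{j:x_{(j)}\le\alpha+L'/2\},\qquad a_+=\#\{j:x_{(j)}\le\beta-L'/2\}.$$
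Move $\lfloor m/2\rfloor$ to the nearest integer in $[a_-,a_+]$, and then move the result to the nearest integer in $[\lceil\varepsilon m\rceil,\,m-\lceil\varepsilon m\rceil]$. Split along the longest side with this value of $a$.

**Theorem 2.** *In a fixed frame, the following hold for all sufficiently large $n$.*

*(a) For the standard rule, $c(\log n)^d\le W_n\le C(\log n)^d$.*

*(b) For every splitting rule,*
$$W_n\ge c\,\frac{(\log n)^d}{(\log\log n)^{d-1}},$$
*and the clipped rule attains this order.*

*(c) For every rule whose trees have height at most $H\log n$, where $H$ is fixed, $W_n\ge c_H(\log n)^d$, with $c_H>0$ depending also on $H$.*

All the lower bounds come from one distribution $\mu_n$, whose coordinates are independent and log-uniform on a very wide interval that depends on $n$. They hold even if the rule is randomised and knows $\mu_n$. They also hold for every order of search, and when cells replace boxes.

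### 3.3 Adaptive MCMC

The points stored by an adaptive sampler are dependent. The main step in the proof of Theorem 1 does not use independence, and it gives the following.

**Theorem 3.** *Let $\mu$ be a probability measure and $\delta\in(0,1)$. Let $X_1,X_2,\dots$ be distinct random points with*
$$\mathbb P(X_i\in\cdot\mid X_1,\dots,X_{i-1})\ge\delta\mu(\cdot)\quad\text{for all }i.$$
*Let $n$ be a random index bounded by a constant $\bar n\ge2$. Suppose that the law of $Q$ given $(n,X_1,\dots,X_n)$ is at most $\delta^{-1}\mu$. Build the standard tree on $X_1,\dots,X_n$ in a random frame. Then best-first search for $Q$ opens at most $C_\delta\log\bar n$ nodes in expectation, where $C_\delta$ depends only on $d$, $k$, $b$ and $\delta$.*

Consider the algorithm of SGH on a compact box $\Theta$, with Gaussian random-walk proposals, a fixed metric and no merging of close points. Proposals outside $\Theta$ are rejected at once. The fixed kernel is selected with positive probability and its proposals are always evaluated, and the proposal densities are bounded above and below on $\Theta$. The hypotheses therefore hold with $\mu$ uniform on $\Theta$ and some $\delta>0$, which may be very small. The search is exact, so the frame has no effect on the chain.

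SGH update their tree after the $i$th evaluation with a probability of order $1/i$. One can therefore afford to rebuild it completely at each update, since over $t$ iterations this has expected cost $O(\sum_{i\le t}i^{-1}\cdot i\log i)=O(t\log t)$. By Theorem 3, the searches at the proposed points then open $O(\log t)$ nodes per iteration in expectation.

## 4 Discussion

The results suggest a simple recipe: rotate the coordinates once at random, split at the median of the widest coordinate, and prune with bounding boxes. The rotation changes no distance and therefore no answer. Theorem 2 shows that a cleverer splitting rule cannot take its place.

The constants grow at least exponentially with $d$ in our proofs, and we have not tried to optimise them. The distribution $\mu_n$ is extreme, so Theorem 2 limits what can be guaranteed and does not predict typical performance. Some link between queries and data is unavoidable, because a query at the centre of a sphere carrying the data opens every branch. Our upper bounds do not cover the incremental tree of SGH, which cycles through the coordinates. We also leave open whether Theorem 3 holds for depth-first search.

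### 4.1 Alternatives to the KD-tree

Box-decomposition trees (Arya et al., 1998) and balanced aspect ratio trees (Duncan et al., 2001) keep every cell fat, by allowing cells with holes or oblique cuts. The randomly rotated KD-tree gives no such guarantee for individual cells. The proof of Theorem 1 shows that it does not need one: a query is simply unlikely to meet a thin box that holds many points.

## References

Arya, S. and Fu, H.-Y. A. (2003). Expected-case complexity of approximate nearest neighbor searching. *SIAM J. Comput.*, 32:793–815.

Arya, S., Mount, D. M., Netanyahu, N. S., Silverman, R., and Wu, A. Y. (1998). An optimal algorithm for approximate nearest neighbor searching in fixed dimensions. *J. ACM*, 45:891–923.

Bazzani, M. and Dasgupta, S. (2026). Performance bounds for nearest neighbor search with k-d trees. arXiv:2605.11313.

Bentley, J. L. (1975). Multidimensional binary search trees used for associative searching. *Commun. ACM*, 18:509–517.

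Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9:323–375.

Chanzy, P., Devroye, L., and Zamora-Cura, C. (2001). Analysis of range search for random k-d trees. *Acta Inform.*, 37:355–383.

Christen, J. A. and Fox, C. (2005). Markov chain Monte Carlo using an approximation. *J. Comput. Graph. Statist.*, 14:795–810.

Clarkson, K. L. (1983). Fast algorithms for the all nearest neighbors problem. In *Proc. 24th FOCS*, 226–232.

Dasgupta, S. and Sinha, K. (2013). Randomized partition trees for exact nearest neighbor search. arXiv:1302.1948.

Devroye, L., Jabbour, J., and Zamora-Cura, C. (2000). Squarish k-d trees. *SIAM J. Comput.*, 30:1678–1700.

Dickerson, M., Duncan, C. A., and Goodrich, M. T. (2000). K-d trees are better when cut on the longest side. In *Proc. ESA*, LNCS 1879, 179–190.

Duncan, C. A., Goodrich, M. T., and Kobourov, S. (2001). Balanced aspect ratio trees: combining the advantages of k-d trees and octrees. *J. Algorithms*, 38:303–333.

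Friedman, J. H., Bentley, J. L., and Finkel, R. A. (1977). An algorithm for finding best matches in logarithmic expected time. *ACM Trans. Math. Softw.*, 3:209–226.

Hjaltason, G. R. and Samet, H. (1999). Distance browsing in spatial databases. *ACM Trans. Database Syst.*, 24:265–318.

Maneewongvatana, S. and Mount, D. M. (2001). On the efficiency of nearest neighbor searching with data clustered in lower dimensions. Report UMIACS-TR-2001-05, University of Maryland.

Ram, P. and Sinha, K. (2019). Revisiting kd-tree for nearest neighbor search. In *Proc. 25th KDD*.

Sherlock, C., Golightly, A., and Henderson, D. A. (2017). Adaptive, delayed-acceptance MCMC for targets with expensive likelihoods. *J. Comput. Graph. Statist.*, 26:434–444. arXiv:1509.00172.

Skrodzki, M. (2019). The k-d tree data structure and a proof for neighborhood computation in expected logarithmic time. arXiv:1903.04936.

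Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, 5:595–645.

Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. *Ann. Math. Statist.*, 18:529–539.

Vaidya, P. M. (1989). An $O(n\log n)$ algorithm for the all-nearest-neighbors problem. *Discrete Comput. Geom.*, 4:101–115.

Vempala, S. (2012). Randomly-oriented k-d trees adapt to intrinsic dimension. In *Proc. FSTTCS*.

# Supplementary material

Write $\lambda=\log n$. A tree has fewer than $2n$ nodes, so we may assume that $n$ is large. "Power of two" includes negative powers.

## A Counting the opened nodes

### A.1 Three lemmas

Let $\mathcal S$ be the class of intersections of at most $4d$ sets, each of which is a half-space, a ball or the complement of a ball, open or closed.

**Lemma 1.** *There is a constant $A=A(d)$ such that, if $P$ consists of $n$ independent draws from an atomless $\mu$, then with probability at least $1-n^{-3}$,*
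$$n\mu(S)\le A(|P\cap S|+\lambda)\quad\text{for all }S\in\mathcal S.\tag{A.1}$$

*Proof.* The shatter coefficient of $\mathcal S$ satisfies $\Pi(n)\le n^C$. The relative deviation inequality of Vapnik and Chervonenkis (see Boucheron et al., 2005, Section 5.1) states that
$$\mathbb P\Big(\sup_{S\in\mathcal S}\frac{\mu(S)-|P\cap S|/n}{\sqrt{\mu(S)}}>t\Big)\le4\,\Pi(2n)\,e^{-nt^2/4}.$$
Take $nt^2$ to be a large multiple of $\lambda$, and use $t\sqrt{\mu(S)}\le(\mu(S)+t^2)/2$. ∎

The next lemma refines the packing argument of Dickerson et al. (2000). Fix a point $q$. A **system of radii** assigns numbers $r(v)\in[0,\infty]$ to nodes so that siblings have equal radii and no child has a smaller radius than its parent. A node is **near** if $\operatorname{dist}(q,R_v)\le r(v)$, and **long** if $L_v>4r(v)$.

If $[\alpha,\beta]$ is the $i$th side of $R_v$, its lower end is **free** when $\alpha<q_i-r(v)$, and its upper end is free when $\beta>q_i+r(v)$. A side with no free end has length at most $2r(v)$. An end that is free in a child is free in its parent.

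Given a connected set $V$ of nodes, call $v\in V$ **pinched** if both its children are in $V$ and one of them has no free end in the splitting coordinate. Such a child is **thin**.

**Lemma 2.** *Suppose that every branch is split along a longest side of its box. Let $j\in\{1,2\}$, and let $V$ be a connected set of near nodes, each with at least $j$ sides longer than $4r(v)$. Mark a set of edges that includes the edge to the sibling of every thin child. If each downward path in $V$ has at most $g$ marked edges, then $V$ has at most $2^d(g+1)^{d-j}$ leaves.*

*Proof.* For $v\in V$, let $t$ be the number of sides with two free ends, and let $s\ge j$ be the number with at least one. Let $g_v$ be the largest number of marks on a downward path from $v$. We show by induction that at most $2^t(g_v+1)^{s-j}$ leaves of $V$ lie at or below $v$. None of $t$, $s$, $g_v$ increases down the tree, so only nodes with two children in $V$ need attention.

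Both children are near. Hence, in the splitting coordinate, the upper end of the lower child and the lower end of the upper child are not free. If $v$ is not pinched, each child has exactly one free end there and $v$ has two. So $t$ drops for both children, and the bound follows.

If $v$ is pinched, its splitting side is a longest side and so has a free end. Thus $s$ drops for a thin child, and $e=s-j\ge1$. The edge to the other child is marked. The number of leaves is at most $2^t\{(g_v+1)^{e-1}+g_v^e\}\le2^t(g_v+1)^e$. ∎

Marking every edge shows that, in a tree of height $h$,
$$|V|\le2^d(h+1)^d.\tag{A.2}$$

The third lemma is a version of the cone argument of Stone (1977). Let $Y$ be a finite set, and let $\rho_Y(q)$ be the $k$th smallest distance from $q$ to $Y\setminus\{q\}$, or $\infty$ if there are too few points. Say that $q$ **reaches** a box $R$ with longest side $L$ if $\operatorname{dist}(q,R)\le\rho_Y(q)$ and $L\le4\rho_Y(q)$.

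**Lemma 3.** *The points that reach $R$ are covered by $C$ members of $\mathcal S$, each containing at most $k$ points of $Y$. In particular, at most $C$ points of $Y$ reach $R$.*

*Proof.* Fix $x\in R$, and let $D=\operatorname{diam}R\le\sqrt d\,L$. Cover the closed ball of radius $2D$ about $x$ by $C$ balls of diameter less than $L/4$, or by $\{x\}$ if $L=0$. Any of these that contains a reaching point contains at most $k$ points of $Y$.

Next cover $\mathbb R^d$ by $C$ cones with apex $x$, each an intersection of at most $2d$ half-spaces, such that unit directions in one cone differ by at most $1/2$. If $q$ and $y$ lie in one cone and $2D<|y-x|\le|q-x|$, then
$$|q-y|\le|q-x|-\tfrac12|y-x|<|q-x|-D\le\operatorname{dist}(q,R).$$
Among the points of $Y$ in that cone and farther than $2D$ from $x$, let $t$ be the $(k+1)$th smallest distance from $x$, or $\infty$ if there is none. A point of the cone with $|q-x|\ge t$ cannot reach $R$. The part of the cone with $2D<|q-x|<t$ belongs to $\mathcal S$ and contains at most $k$ points of $Y$. ∎

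### A.2 Reduction to the long nodes

The nodes whose boxes contain $q$ form a path from the root, which we call the **spine**. Let $v_*$ be its last node, or the root if the spine is empty. For a spine node $u$, let $\rho_u(q)$ be the $k$th smallest distance from $q$ to $P_u$, or $\infty$ if $m_u<k$.

The **depth-first radii** give the value $\rho_u(q)$ to each spine node $u$ and to every node in the subtree of its sibling $u'$. Strict descendants of $v_*$ receive no radius, and no node does if the spine is empty. This is a system of radii, because $\rho_u(q)$ cannot decrease down the spine. The near, long nodes form a connected set $V$, which contains the root unless it is empty.

Algorithm 1 visits $u$ before $u'$, and after that visit its current radius is at most $\rho_u(q)$. So every node opened in the subtree of $u'$ is near. If the tree has height $h$, then
$$N(q)\le(h+1)+2m_{v_*}+N_0+|V|,\tag{A.3}$$
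where $N_0$ counts the nodes off the spine that are near but not long.

**Lemma 4.** *Fix the frame.*

*(a) Let the data and $Q$ be independent draws from a law $\mu$ with atomless marginals. Then $\mathbb EN(Q)\le\mathbb E|V|+C\lambda$ for the standard rule, and $\mathbb EN(Q)\le\mathbb E|V|+C\lambda^{3/2}$ for the clipped rule.*

*(b) For the standard rule and any $P$, $\sum_{q\in P}N(q)\le\sum_{q\in P}|V|+Cn\lambda$.*

*Proof.* For (b), the spine ends at a leaf, so $m_{v_*}\le b$. Fix a non-root node $u$ and a node $v$ in the subtree of $u'$. By Lemma 3 with $Y=P_u$, the node $v$ is counted in $N_0$ for at most $C$ queries $q\in P_u$. Summing gives $\sum_qN_0\le C\sum_um_{u'}\le Cn\lambda$.

For (a), put $\varepsilon=1/3$ in the case of the standard rule. Under either rule each child has at least a fraction $\varepsilon$ of its parent's points, so $h\le C\lambda/\varepsilon$. We use a conditioning argument in the spirit of Tukey (1947). Call a point of $P_u$ **hidden** if it is interior to $R_u$. At most $2d$ points of $P_u$ are not hidden.

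Moving a hidden point of a child within the interior of that child's box does not change the parent's split. Indeed, the parent's box, $x_{(a)}$ and $x_{(a+1)}$ are unchanged. For the clipped rule these determine the signs of $a_\pm-a$. The rule is built from maxima and minima, so those signs determine whether it returns $a$.

A hidden point of $u$ is hidden in all its ancestors. Hence moving it within the interior of $R_u$ changes nothing outside the subtree of $u$.

Now fix an address $u$ in the binary tree. Let $\mathcal F_u$ record whether that node exists, the labels of its hidden and non-hidden points, and the positions of all data points except its hidden ones. For fixed values of these, the set of possible positions of the hidden points is, up to a null set, a Cartesian power of the interior of $R_u$. So, given $\mathcal F_u$, the tree outside the subtree of $u$ is determined, and the hidden points are independent with law $\mu(\cdot\mid R_u)$. Given also $Q\in R_u$, the query and the hidden points are exchangeable. Together they number at least $m_u/(2d+1)$.

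Apply Lemma 3 with $Y$ equal to this exchangeable set, noting that $\rho_u(Q)\le\rho_Y(Q)$. For each $v$ in the subtree of $u'$,
$$\mathbb P(Q\in R_u,\ v\text{ is counted in }N_0\mid\mathcal F_u)\le C\mu(R_u)/m_u.$$
There are fewer than $2m_u/\varepsilon$ such nodes $v$, and $\sum_u\mu(R_u)\le h+1$. Hence $\mathbb EN_0\le C\lambda/\varepsilon^2$.

It remains to bound $\mathbb Em_{v_*}$. Let $u$ be a branch, and condition on $\mathcal F_u$ and on $Q\in R_u$. From the $m_u+1$ points of $P_u\cup\{Q\}$, delete one exchangeable point $y$ and split the rest. The splitting coordinate does not depend on $y$. The integer $a$ takes at most two values as $y$ varies, because each of $a_\pm$ takes at most two consecutive values and $a$ is a monotone, 1-Lipschitz function of them in the maximum norm.

If $y$ lies outside both resulting boxes, then it is extreme in some coordinate among either the first $a+1$ or the last $m_u+1-a$ of the $m_u+1$ points. At most $8d$ points $y$ have this property. By exchangeability,
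$$\mathbb P(Q\in R_u,\ v_*=u\mid\mathcal F_u)\le C\mu(R_u)/m_u.$$
The query falls outside the root's box with probability at most $2d/(n+1)$. Therefore $\mathbb Em_{v_*}\le b+2d+C\lambda/\varepsilon$, and (A.3) gives (a). ∎

## B Proofs of Theorems 1 and 3

Both theorems follow from the next result, in which the data are not random.

**Proposition 1.** *Let $P$ be a set of $n$ distinct points and $\mu$ a probability measure satisfying (A.1) for some constant $A$. Build the standard tree in a random frame $O$, and let $Q\sim\mu$. Let $V$ be the set of near, long nodes, for either the depth-first radii or the constant radius $\rho(Q)$. Then $\mathbb E|V|\le C\lambda$, where $C$ may depend on $A$.*

### B.1 Proof of Proposition 1

Let $\Gamma$ be the power of two in $[\lambda^{4d+3},2\lambda^{4d+3})$, and put
$$M=\lambda^{2d+1},\qquad\zeta=\lambda^{-2d-2},\qquad m_0=\Gamma^{d(d+1)}M\lambda^{2d+3}.$$
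We shall show that
$$\mathbb P(\text{some node with }m_v\ge m_0\text{ is pinched in }V)\le C\lambda^{-d}.\tag{B.1}$$

This suffices. Outside that event, take the nodes of $V$ with $m_v\ge m_0$ together with their children in $V$. This set has no pinched nodes, so by Lemma 2 with $g=0$ it has at most $2^d$ leaves and $C\lambda$ nodes. Every other node of $V$ lies below one of these leaves, in a subtree of height $O(\log m_0)=O(\log\lambda)$. By (A.2) there are at most $C(\log\lambda)^d\le C\lambda$ of them. On the event in (B.1), we have $|V|\le C\lambda^d$ by (A.2).

**Step 1: a local scale that does not depend on the frame.** Use half-open dyadic cubes in the original coordinates. By (A.1), every atom of $\mu$ has mass less than $M/(2n)$. By tightness, all sufficiently small cubes therefore have mass less than $M/n$.

Starting from such a size, go through the side lengths in increasing order. Whenever the unassigned part of a cube has mass at least $M/n$, call that part a **group**, and on it let $\sigma$ equal the side of the cube. There are at most $n/M$ groups. Put $\sigma=\infty$ on the set that is never assigned. That set has mass at most $2^dM/n$, since each orthant is an increasing union of dyadic cubes.

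In any dyadic cube of side $t$, the set where $\sigma>t$ has mass less than $M/n$. Consequently, for every set $B$ of diameter at most $D$ and every $0<t\le D$,
$$\mu\{x\in B:\sigma(x)\ge t\}\le C(D/t)^dM/n.\tag{B.2}$$

**Step 2: two events that may be discarded.** A coordinate of a uniform unit vector is smaller than $n^{-4}$ in modulus with probability at most $Cn^{-4}$. So, except with probability $Cn^{-2}$, any two data points differ in every coordinate by at least $n^{-4}$ times their distance. In that case
$$\text{every side of every box }R_v\text{ has length at least }n^{-4}L_v.\tag{B.3}$$

Next we claim that, except with probability $C\lambda^{-d}$, we have $\sigma(Q)<\infty$ and
$$r(v)\le4d\,\sigma(Q)\quad\text{for all }v\in V\text{ with }m_v\ge m_0/3.\tag{B.4}$$
For the constant radius this follows from (A.1), because the cube of a group contains at least $k$ data points.

For the depth-first radii, $r(v)=\rho_u(Q)$ for a spine node $u$ with $m_u\ge m_v-1\ge k$. Fix the frame and a group, with cube $B$ of side $\sigma$. Suppose that $m_u\ge k$ and that some $q\in B\cap R_u$ has $\rho_u(q)>4d\sigma$. Then $B\cap R_u$ contains fewer than $k$ data points, so its mass is at most $C\lambda/n$. Also $\operatorname{diam}R_u>4d\sigma$, so $u$ is near and long for the centre of $B$ and the constant radius $\sqrt d\,\sigma$. By (A.2) there are at most $C\lambda^d$ such nodes $u$. Summing over the groups gives total mass at most $C\lambda^{d+1}/M=C\lambda^{-d}$, as claimed.

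**Step 3: a pinched node puts the query near the boundary of a wide cell.** Let $\kappa$ be the least power of two that is at least $8d$, and put $s_j(q)=\kappa\Gamma^j\sigma(q)$ for $0\le j\le d+1$. Assume (B.3) and (B.4), and let $v'$ be a thin child of a pinched node with at least $m_0$ points. Then $m_{v'}\ge m_0/3$, and $r=r(v')$ satisfies $2r\le s_0(Q)$.

Suppose first that $L_{v'}\le s_{d+1}(Q)$. Since $v'$ is near and long, $\operatorname{dist}(Q,R_{v'})\le L_{v'}$. For a given node, (B.2) shows that the queries satisfying these two inequalities have mass at most $C\Gamma^{d(d+1)}M/n$. At most $Cn/m_0$ nodes hold $m_0/3$ points or more. So this case has probability at most $C\lambda^{-2d-3}$.

Now suppose that $L_{v'}>s_{d+1}(Q)$. The cell $K_{v'}$ has $d$ sides, so for some $j\in\{0,\dots,d\}$ none of them has length in $(s,\Gamma s]$, where $s=s_j(Q)$. Every cut above $v'$ is across a side longer than $\Gamma s$. Hence a cell side of length at most $\Gamma s$ is never cut again on the path to $v'$, and no cell on that path has a side with length in $(s,\Gamma s]$.

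Let $w$ be the last node on the path, possibly $v'$ itself, whose cell has all sides longer than $\Gamma s$. There are two possibilities.

- If $w=v'$, put $y=v'$. The query is within $r$ of $R_{v'}\subseteq K_w$, and within $r$ of the sibling's box, which lies outside $K_w$. So $\operatorname{dist}(Q,\partial K_w)\le r$. As $v'$ is thin, $R_y$ has a side of length at most $2r\le s$.
- Otherwise let $y$ be the child of $w$ on the path. The side of $K_y$ just cut has length at most $s$, so $K_y$ lies within distance $s$ of $\partial K_w$. Hence $\operatorname{dist}(Q,\partial K_w)\le r+s$, and again $R_y$ has a side of length at most $s$.

In both cases (B.3) gives $n^{-4}L_y\le s\le L_y$.

Call $(y,w,j,s)$ **admissible** if $m_y\ge m_0/3$, $w$ is $y$ or its parent, $0\le j\le d$, $s$ is a power of two in $[n^{-4}L_y,L_y]$, and all sides of $K_w$ are longer than $\Gamma s$. Each $y$ belongs to at most $C\lambda$ admissible quadruples. We have shown that, for one of them, $Q$ lies in
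$$E=\{q:\ s_j(q)=s,\ \operatorname{dist}(q,R_y)\le s,\ \operatorname{dist}(q,\partial K_w)\le2s\}.$$
It remains to show that this has probability at most $C\lambda^{-d}$.

**Step 4: a Whitney decomposition of $E$.** Consider one coordinate, and let $\alpha,\beta$ be the ends of $K_w$ in it, possibly infinite. The projection of $E$ lies in $[\alpha-2s,\beta+2s]$ and has diameter at most $3n^4s$. We cover it by $O(\lambda)$ intervals of two kinds.

- The **end intervals** are $[\alpha-2s,\alpha+2s]$ and $[\beta-2s,\beta+2s]$, for finite ends.
- For any other point $x$ of the projection, put $t=\min\{x-\alpha,\beta-x,n^4s\}$, and let $\ell$ be the power of two in $(t/10,t/5]$. The dyadic interval of length $\ell$ containing $x$ is an **inner interval**.

An inner interval has $s/5\le\ell\le n^4s$ and lies at distance at least $4\ell$ from both ends. There are at most $C$ inner intervals of each length.

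A **piece** is the intersection of $E$ with a product of these intervals, at least one of which is an end interval. There are at most $C\lambda^d$ pieces, and they cover $E$.

Call a piece **light** if its mass is at most $\zeta m_y/n$, and **heavy** otherwise. Since $\sum_ym_y\le Cn\lambda$, the light pieces of all admissible quadruples have total mass at most $C\lambda^{d+2}\zeta=C\lambda^{-d}$, in every frame.

**Step 5: rotating a test box into the cell.** Let $q$ lie in a heavy piece $W$. Let $I\ne\emptyset$ be the set of coordinates in which $W$ uses an end interval, and let $\ell_i$, $i\notin I$, be the lengths of its inner intervals.

By (B.2), the points of $W$ within $\Gamma s$ of $q$ in every coordinate have mass at most $C\Gamma^{d(d+1)}M/n$. This is at most $\zeta m_y/(2n)$, by the choice of $m_0$. Every other point of $W$ differs from $q$ by more than $\Gamma s$ in some coordinate outside $I$. By the pigeonhole principle there are a coordinate $a\notin I$, a sign $\eta$ and a power of two $\tau\in[\Gamma s,\ell_a]$ such that
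$$T=\{x:\ \tau\le\eta x_a\le2\tau,\ \ |x_i|\le4s\ (i\in I),\ \ |x_i|\le\ell_i\ (i\notin I\cup\{a\})\}$$
satisfies
$$\mu(q+OT)\ge\frac{c\,\zeta m_y}{\lambda n}.\tag{B.5}$$

For $i\in I$, let $\eta_i=1$ if the end interval is at the lower end, and $\eta_i=-1$ otherwise. With $e_1,\dots,e_d$ the standard basis, put
$$\nu=|I|^{-1/2}\sum_{i\in I}\eta_ie_i,\qquad\gamma=24\sqrt d,\qquad\phi=\frac{\gamma s}{\tau},\qquad J=\Big\lfloor\frac{\Gamma}{8\gamma}\Big\rfloor.$$
Let $U\in SO(d)$ turn $\eta e_a$ towards $\nu$ through the angle $\phi$, fixing the orthogonal complement of their plane. We claim that the sets $q+OU^tT$, for $t=1,\dots,J$, are disjoint and lie in $K_w$.

For $x\in T$ we have $|x\cdot\nu|\le4\sqrt d\,s$. So the projection of $x$ on the plane of rotation has polar radius in $[\tau,3\tau]$ and polar angle in $[-\phi/6,\phi/6]$. The polar angle of $U^tx$ is then within $\phi/6$ of $t\phi$. Since $(J+1)\phi\le1$, the sets are disjoint. Moreover,
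$$12\sqrt d\,s=\tfrac12\tau\phi\le(U^tx)\cdot\nu\le3\tau(J+1)\phi\le\tfrac12\Gamma s.$$
We now check containment one coordinate at a time.

- For $i\in I$,
$$\eta_i(U^tx)_i=|I|^{-1/2}(U^tx)\cdot\nu+\{\eta_ix_i-|I|^{-1/2}x\cdot\nu\},$$
and the term in braces has modulus at most $8s$. Since $q_i$ is within $2s$ of the relevant end of $K_w$, the point $q_i+(U^tx)_i$ lies between $2s$ and $\Gamma s/2+10s$ inwards from that end. It is inside the side, whose length exceeds $\Gamma s$.
- In coordinate $a$ we have $|(U^tx)_a|\le3\ell_a$, while $q_a$ is at least $4\ell_a$ from both ends.
- In the remaining coordinates $|(U^tx)_i|=|x_i|\le\ell_i$, while $q_i$ is at least $4\ell_i$ from both ends.

This proves the claim.

By (A.1), $\mu(K_w)\le Cm_y/n$. Let $m$ be the power of two with $m\le m_y<2m$, and write $\xi_t=\mu(q+OU^tT)$. Together with (B.5), the claim gives fixed constants $c_1,C_1$ such that
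$$\xi_0\ge\frac{c_1\zeta m}{\lambda n}\qquad\text{and}\qquad\sum_{t=1}^J\xi_t\le\frac{C_1m}{n}.\tag{B.6}$$

**Step 6: invariance.** Fix $q$ with $\sigma(q)<\infty$. The triple $(T,U,m)$ is specified by $j$, $I$, $a$ and the signs, together with $m$, $\tau$ and at most $d-2$ lengths $\ell_i$. Each of these last quantities has $O(\lambda)$ possible values once $s=s_j(q)$ is known. So the triple belongs to a list of at most $C\lambda^d$ triples, and this list does not depend on $O$.

Fix a triple from the list. Since $OU$ has the same law as $O$, the sequence $(\xi_t)_{t\in\mathbb Z}$ is stationary. Call $t$ a **hit** if (B.6) holds for the sequence shifted by $t$. We count hits as in the proof of the maximal ergodic inequality.

Among the hits in $\{1,\dots,J\}$, each one after the first contributes at least $c_1\zeta m/(\lambda n)$ to the sum attached to the first. That sum is at most $C_1m/n$. So there are at most $1+C\lambda/\zeta$ hits, and by stationarity
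$$\mathbb P\{\text{(B.6) holds}\}\le\frac{C\lambda}{\zeta J}\le C\lambda^{-2d}.$$
A union bound over the list shows that $q$ lies in a heavy piece with probability at most $C\lambda^{-d}$. Integrating over $q$ and adding the bounds from Steps 2–4 gives (B.1). ∎

### B.2 Proof of Theorem 1

For (a), the difference of two independent draws from $\mu$ is almost surely non-zero. It is therefore almost surely not orthogonal to a random direction, so $\mu$ has atomless marginals in almost every frame. Lemma 4(a) then gives $\mathbb EN(Q)\le\mathbb E|V|+C\lambda$. Condition on the data. When (A.1) holds, Proposition 1 applies. By Lemma 1 it fails with probability at most $n^{-3}$, and then $|V|\le2n$.

For (b), the uniform law on $P$ satisfies (A.1) with $A=1$. Combine Proposition 1 with Lemma 4(b). ∎

### B.3 Proof of Theorem 3

By the minorisation, the sequence can be constructed so that each $X_i$ is, independently with probability $\delta$, the next member of an independent sample from $\mu$. As the $X_i$ are distinct, $\mu$ is atomless. For each deterministic $n$, the first $n$ points include the first $\lceil\delta n/2\rceil$ members of that sample, except with probability $e^{-\delta n/8}$. By Lemma 1 they satisfy (A.1), with a constant depending on $\delta$, except with probability $C_\delta n^{-3}$.

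Suppose that (A.1) holds, and let the query have law $\mu$. Best-first search opens only nodes that are near for the constant radius $\rho(Q)$. By Proposition 1, the expected number of these that are long is at most $C_\delta\lambda$. By Lemma 3 with $Y=P$, and (A.1), each of the fewer than $2n$ nodes is near but not long with probability at most $C_\delta\lambda/n$.

Passing to the actual query multiplies these bounds by at most $\delta^{-1}$. Finally, the event that (A.1) fails at the random index contributes at most $\sum_n2n\cdot C_\delta n^{-3}$, which is finite. ∎

## C Proof of Theorem 2

### C.1 Upper bounds

For the standard rule, combine Lemma 4(a) with (A.2).

For the clipped rule, let $V_2\subseteq V$ be the connected set of nodes with at least two sides longer than $4r(v)$. Mark the edge from a node with $m$ points to any child with exactly $\lceil\varepsilon m\rceil$ points. Such a child is a single point or has at most $2\varepsilon m$ points. So each path has at most $g\le C\lambda/\log\lambda$ marks.

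We check the hypothesis of Lemma 2. Let $v$ be pinched in $V$, let $r$ be the radius of its children, and suppose that the lower child is thin. The lower end of that child is not free and the upper child is near, so $x_{(a+1)}-\alpha\le2r$. The lower child is long, necessarily in another coordinate, so $L'>4r$. Hence $a<a_-$. This can happen only if the second clipping set $a=m-\lceil\varepsilon m\rceil$, and then the edge to the upper child is marked.

Symmetrically, if the upper child is thin then $\beta-x_{(a)}\le2r<L'/2$. So $a>a_+$, which forces $a=\lceil\varepsilon m\rceil$. By Lemma 2, $V$ has at most $Cg^{d-1}$ leaves and $V_2$ has at most $Cg^{d-2}$.

Now let $v\in V\setminus V_2$, so that $L'\le4r(v)$. Note that $\lceil\varepsilon m\rceil\le\lfloor m/2\rfloor$. If $a>\lfloor m/2\rfloor$, then $a\le a_-$, so all sides of the lower child have length at most $L'$ and it is not long. If $a<\lfloor m/2\rfloor$, then $a\ge a_+$, and the upper child is not long for the same reason. Every child of $v$ in $V$ therefore has at most $\lceil m/2\rceil$ points. So each downward path in $V$ has at most $C\lambda$ nodes outside $V_2$.

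The tree has height at most $C\lambda^{5/4}$. Hence
$$|V|\le Cg^{d-2}\lambda^{5/4}+Cg^{d-1}\lambda\le C\lambda^d/(\log\lambda)^{d-1},$$
and Lemma 4(a) completes the bound.

### C.2 A lemma on partitions of the cube

**Lemma 5.** *Let a finite binary tree of boxes, of height $h$, be obtained from $[0,1]^d$ by axis-parallel cuts. Call a box big if its volume exceeds $e^{-\Lambda}$, and suppose that no leaf is big. For $v=\prod_i[\alpha_i,\beta_i]$, put $I_v=(\max_i\alpha_i,\max_i\beta_i)$. Let $\kappa\in[0,1]$ satisfy $\kappa h\le\Lambda/2$, and put $\ell=2\log\{2d/(\kappa+\Lambda^{-d})\}$. Then, for $\Lambda$ large enough in terms of $d$,*
$$\sum_{v\text{ big}}|I_v\cap(\tfrac12,1)|\ge c\,\Lambda^d/\ell^{d-1}.$$

*Proof.* Note that $\ell\ge1$. Write $\operatorname{Ent}(p)=-p\log p-(1-p)\log(1-p)$. Since $\operatorname{Ent}(p)\le2\sqrt{\min(p,1-p)}$,
$$\min(p,1-p)\le e^{-\ell}\quad\Longrightarrow\quad d\operatorname{Ent}(p)\le\kappa+\Lambda^{-d}.\tag{C.1}$$

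A **state** $(v,S,I)$ consists of a box $v$, a set $S$ of $s\ge1$ coordinates and a non-empty open interval $I$. We require $I\subseteq[\alpha_i,\beta_i]$ for $i\in S$, and $\beta_i\le\inf I$ for $i\notin S$. Then $I\subseteq I_v$. With $h_v$ the height of the subtree at $v$, define the **value** of the state by
$$z=\Lambda+s\log|I|+\sum_{i\notin S}\log(\beta_i-\alpha_i)-\kappa h_v.$$
Always $z\le\Lambda$. If $z>0$ then $v$ is big, and so is a branch.

Let $F(v,I)=|I|^{-1}\sum|I_u\cap I|$, where the sum runs over the big boxes $u$ in the subtree at $v$. Put $B=d^22^d$, $c_1=d^{-2}B^{-d}$ and $c_s=c_{s-1}/B$ for $s\ge2$. We prove by induction on $h_v$ that every state satisfies
$$F(v,I)\ge f_s(z):=c_s\max(z,0)^s/\ell^{s-1}.\tag{C.2}$$
Assume $z>0$. Let $v$ be cut in coordinate $i$ at position $x$, with lower child $v_0$ and upper child $v_1$.

*Case 1: $i\notin S$.* Let the cut divide the side in proportions $p\le1-p$. Both $(v_0,S,I)$ and $(v_1,S,I)$ are states, so
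$$F(v,I)\ge1+f_s\big(z+\kappa+\log(1-p)\big)+G,\qquad G=f_s(z+\log p).$$

*Case 2: $i\in S$.* Let $I_0$ and $I_1$ be the parts of $I$ below and above $x$, with $|I_0|=p|I|$. Then $(v_0,S,I_0)$ and $(v_1,S,I_1)$ are states whenever their intervals are non-empty. If $0<p<1$ and $s\ge2$, then $(v_0,S\setminus\{i\},I_1)$ is also a state, and its $i$th side has length at least $p|I|$. Hence
$$F(v,I)\ge1+pf_s(z+\kappa+s\log p)+(1-p)f_s\big(z+\kappa+s\log(1-p)\big)+G.$$
Here terms of weight zero are omitted, and
$$G=(1-p)f_{s-1}\big(z+\log p+(s-1)\log(1-p)\big)$$
if the third state exists, with $G=0$ otherwise.

The function $f_s$ is convex, with slope $\Delta=sc_s(z/\ell)^{s-1}$ at $z$. Also $-\log(1-p)\le\operatorname{Ent}(p)$ for $p\le1/2$. So in both cases
$$F(v,I)\ge f_s(z)+1+G-\{d\operatorname{Ent}(p)-\kappa\}\Delta.$$
It suffices to show that $\{d\operatorname{Ent}(p)-\kappa\}\Delta\le1+G$.

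If $\min(p,1-p)\le e^{-\ell}$, the left side is at most $\Lambda^{-d}\Delta\le1$, by (C.1). If $s=1$ or $z\le B\ell$, it is at most $d^2c_sB^{d-1}\le1$.

Otherwise $s\ge2$, $z>B\ell$ and $\min(p,1-p)>e^{-\ell}$. The argument appearing in $G$ is then at least $z-d\ell\ge z/2$. In Case 1,
$$G\ge f_s(z/2)=2^{-s}z\Delta/s\ge d\Delta.$$
In Case 2 we have $\operatorname{Ent}(p)\le(1-p)(1+\ell)\le2\ell(1-p)$, and therefore
$$G\ge(1-p)\,\ell\,2^{1-s}c_{s-1}(z/\ell)^{s-1}\ge2d\ell(1-p)\Delta\ge d\operatorname{Ent}(p)\Delta.$$

This proves (C.2). Apply it at the root, with all coordinates in $S$ and $I=(\frac12,1)$. That state has value at least $\Lambda/2-d\log2\ge\Lambda/3$. ∎

### C.3 Lower bounds

Let $\mu_n$ be the law of $(e^{n^4Y_1},\dots,e^{n^4Y_d})$, where $Y$ is uniform on $[0,1]^d$. This map increases in each coordinate, so any KD-tree on the data is also a KD-tree on the corresponding points $Y$. We take boxes and cells in these logarithmic coordinates, with root cell $[0,1]^d$, and put $\Lambda=\lambda/4$.

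By Lemma 1, with probability at least $1-n^{-3}$ every box in the cube of volume at least $n^{-3/4}$ contains more than $b$ points. Condition on such data and on the tree. No leaf cell is big, so Lemma 5 applies to the cells.

Every side of a big cell is longer than $n^{-1/4}$, and hence $|I_v|>n^{-1/4}$. The slab of thickness $n^{-1/2}$ along any face of a big cell has volume at least $n^{-3/4}$, so it contains a data point. Thus each face of the node's box is within $n^{-1/2}$ of the corresponding face of its cell.

Let $Z$ be the query in logarithmic coordinates, and let $t=\max_jZ_j$ be attained at $i$. The pair $(t,i)$ has density $t^{d-1}$ on $(0,1)$ for each $i$. Call $Z$ **separated** if $t$ differs by at least $n^{-3}$ from the other coordinates of $Z$ and from all coordinates of all data points. This fails with probability at most $Cn^{-2}$.

Suppose that $Z$ is separated, and measure the original coordinates in units of $e^{n^4t}$. The query is within $\sqrt d\,e^{-n}$ of $e_i$. Each data point either has all its coordinates at most $e^{-n}$, or has a coordinate at least $e^n$. Hence $\rho(Q)\ge1/2$.

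Now consider a node whose box, in logarithmic coordinates, has all its lower ends below $t$ and its $i$th upper end above $t$. The ends are coordinates of data points. So in the original coordinates this box contains a point within $\sqrt d\,e^{-n}$ of $e_i$, and the node is opened.

Let $v$ be big, write $I_v=(t_0,t_1)$, and choose a coordinate $i_v$ in which its cell has upper end $t_1$. By the above, $v$ is opened whenever $Z$ is separated, $i=i_v$ and $t_0+n^{-1/2}<t<t_1-n^{-1/2}$. Since $\int_{I_v}t^{d-1}dt\ge n^{-1/4}t_1^{d-1}/d$, the last two conditions have probability at least
$$\int_{I_v}t^{d-1}dt-2n^{-1/2}t_1^{d-1}\ \ge\ \frac12\int_{I_v}t^{d-1}dt\ \ge\ 2^{-d}\,|I_v\cap(\tfrac12,1)|.$$
Summing over the fewer than $2n$ nodes gives
$$\mathbb E\{N(Q)\mid\text{data, tree}\}\ge2^{-d}\sum_{v\text{ big}}|I_v\cap(\tfrac12,1)|-C/n.$$

For an arbitrary tree, apply Lemma 5 with $\kappa=0$. Then $\ell\le C\log\lambda$, which gives the lower bound in (b). For a tree of height at most $H\lambda$, take $\kappa=\min\{1,1/(8H)\}$. Then $\ell$ is bounded in terms of $d$ and $H$, which gives (c). The standard tree has height at most $\lceil\log_2n\rceil$, so the lower bound in (a) follows. ∎
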